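\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{indentfirst}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Dout}{\mathcal{D}^{\mathrm{out}}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\iprod}[2]{\left\langle #1,#2\right\rangle}

\title{Global Optimality of Low-Variance Points\\ in Variational Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In variational Monte Carlo (VMC), a small variance of the local energy is the usual evidence that the ground state has been found. However, every excited state has zero variance as well, and the classical error bounds are uninformative for large systems. In this paper, we determine when the variance certifies the energy of a sign-free system of $N$ spins. For every finite-range stoquastic lattice Hamiltonian with a transverse field, we prove that every nonnegative wavefunction with variance $\sigma^2$ has energy error at most $\epsilon N+C_\epsilon\sigma^3$. Hence a variance of order $o(N^{2/3})$ certifies the ground-state energy per site. No spectral gap is assumed, and the wavefunction may be an arbitrary positive neural network. A general form of the inequality covers models with conserved quantities. The exponent $2/3$ is optimal for each of the transverse-field models: one extra neuron brings the variance of any finite-range Jastrow state down to $O(N^{2/3})$, even when the energy per site stays wrong. In particular, a vanishing variance per site is not a certificate. At weak coupling, we obtain the bound $O(\sigma^2+\sigma^3)$ with an absolute constant on every interaction graph. Consequently, stochastic gradient descent with MCMC estimators reaches the ground-state energy unless its gradient becomes small relative to $\sigma$.
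\end{abstract}

\section{Introduction}
\label{sec:introduction}

We study the variational eigenvalue problem for $N$ quantum spins. Let $\Xcal=\{-1,1\}^N$ and let $\Hcal$ be a real symmetric matrix indexed by $\Xcal$. Its ground-state energy is
\begin{equation}
\label{eq:loss}
E_0=\min_{\psi\neq0}\Lcal(\psi),\qquad \Lcal(\psi)=\frac{\iprod{\psi}{\Hcal\psi}}{\norm{\psi}^2}.
\end{equation}
Variational Monte Carlo (VMC) minimizes $\Lcal$ over a parameterized family, which is now often a neural network \cite{carleo}. The quantity of interest and the quantity that can be estimated from samples are, respectively, the energy error and the variance,
\begin{equation}
\label{eq:deltasigma}
\delta(\psi)=\Lcal(\psi)-E_0,\qquad
\sigma^2(\psi)=\frac{\norm{(\Hcal-\Lcal(\psi))\psi}^2}{\norm{\psi}^2}.
\end{equation}
Our question is how small $\sigma$ must be in order to force $\delta$ to be small.

The question arises from the work of Li, Chen, Chen and Wen \cite{li} on stochastic gradient descent with Markov chain Monte Carlo estimators (MCMC-SGD). They observe that the gradient and its noise vanish together with $\sigma$. Accordingly, their second-order theorem has two outcomes, an approximate second-order stationary point and a point of small variance. The second outcome may be an excited state, and they leave the role of the non-minimum eigenvalues as an open direction. Other analyses treat unbiased estimators \cite{abrahamsen}, heavy tails \cite{grohs}, momentum variants of the natural gradient \cite{wang}, and saddle avoidance under vanishing noise \cite{qiu}. They concern the iteration, and do not estimate the energy of a low-variance point.

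Three classical estimates are available; see \cite{bressanini} for a history of variance methods. Weinstein's bound \cite{weinstein} places some eigenvalue within $\sigma$ of $\Lcal(\psi)$. This says little when $2^N$ eigenvalues fill an interval of length $O(N)$. Temple's bound \cite{temple} gives $\delta\leq\sigma^2/(E_1-\Lcal(\psi))$, but only when $\Lcal(\psi)$ is already known to lie below the first excited level $E_1$. Barta's bound \cite{barta} applies to positive $\psi$ when $\Hcal$ is \emph{stoquastic}, that is, has nonpositive off-diagonal entries. It gives $E_0\geq\min_x(\Hcal\psi)(x)/\psi(x)$, and the variance does not control this minimum. Current practice therefore relies on empirical rules. The V-score of Wu et al.\ \cite{wu}, a normalized variance per site, follows the energy error on a large set of benchmarks, and its authors stress that it is an empirical metric. In the opposite direction, energy filters produce states of very small variance in the bulk of the spectrum, with no restriction on their signs \cite{banuls,rai}. Long-lived false vacua of extensive energy exist even in stoquastic lattice models \cite{yin}. To our knowledge, no earlier bound controls the energy per site of an arbitrary nonnegative trial state by its variance, uniformly in $N$.

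This paper gives such a bound and identifies its exact scale. The contributions are the following.

\begin{enumerate}
\item \textbf{A variance criterion for the ground state}: For stoquastic lattice models with a transverse field, Theorem \ref{thm:main} shows that
\begin{equation*}
\delta(\psi)\leq\epsilon N+C_\epsilon\,\sigma^3(\psi)\qquad\text{for all }\psi\geq0 .
\end{equation*}
The model may be ordered, critical, frustrated or disordered. Nothing is assumed about the locality of $\psi$ or the mixing of a sampler. The theorem has a general form for all local stoquastic Hamiltonians. At weak coupling, Theorem \ref{thm:weak} gives $\delta\leq320\sigma^2(1+4\sigma)$, which is a Temple inequality without any prior knowledge of the energy.

\item \textbf{Optimality of the threshold $N^{2/3}$}: Each of these lattice models has an explicit positive state with an extensive energy error and variance $O(N^{2/3})$ (Theorem \ref{thm:sharp}). For unrestricted positive networks, the quantity that certifies accuracy is thus $\sigma^3/N$, and $\sigma^2/N$ is insufficient. On expander graphs the criterion fails altogether (Theorem \ref{thm:expander}).

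\item \textbf{Convergence of MCMC-SGD beyond excited states}: For these models and any positive ansatz, the low-variance outcome of \cite{li} is an approximate global minimizer of the energy per site. Theorem \ref{thm:sgd} bounds the number of iterations needed to reach either such a minimizer or a point at which the ansatz captures little of the residual.
\end{enumerate}

Section \ref{sec:model} presents the models and the algorithm. In Section \ref{sec:energy}, we prove the two energy bounds and then their sharpness. Section \ref{sec:escape} applies the bounds to MCMC-SGD.

\section{VMC with nonnegative wavefunctions}
\label{sec:model}

We write $\Hcal=\sum_a h_a$, where the term $h_a$ acts on the spins in a nonempty set $S_a$. The configuration $x$ with its $i$-th spin flipped is $x^i$, and $(X_i\psi)(x)=\psi(x^i)$. Functions on $\Xcal$ are also regarded as diagonal matrices.

\begin{assumption}
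\label{asm:H}
Every $h_a$ is real symmetric with nonpositive off-diagonal entries. There is a constant $J\geq1$ such that $\sum_{a:\,i\in S_a}\norm{h_a}\leq J$ for every site $i$.
\end{assumption}

Under this assumption $\norm{\Hcal}\leq JN$ and $\Lcal(|\psi|)\leq\Lcal(\psi)$. Nothing is lost in \eqref{eq:loss} by taking $\psi\geq0$, and this is the usual choice in computations. We call $\Hcal$ a \emph{lattice model} if the sites form a $d$-dimensional cube or torus and every $S_a$ has $\ell^\infty$-diameter at most $R$, where $R\geq1$.

\subsection{Applications}

\subsubsection{Transverse-field models}
We say that $\Hcal$ \emph{has a transverse field} if $-X_i$ is one of its terms for each $i$. Any field bounded below by a positive constant takes this form after rescaling, with the excess placed in further terms. We say that $\Hcal$ is \emph{of Ising type} if all the other terms are diagonal, so that
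\begin{equation}
\label{eq:ising}
\Hcal=-\sum_{i=1}^NX_i+V(x).
\end{equation}
This class contains quantum Ising models with couplings of either sign, quantum spin glasses, and Rydberg arrays with a finite interaction range.

\subsubsection{Models with conserved quantities}
Hard-core bosons satisfy Assumption \ref{asm:H}, and so does the Heisenberg antiferromagnet on a bipartite lattice after the Marshall sign change. These models conserve the magnetization, and they have a nonnegative eigenvector for each of its values. The variance can therefore determine the energy only relative to the conserved quantities. Theorem \ref{thm:main}(1) is formulated in this way.

\subsection{The local energy and the MCMC gradient}

Let $\pi_\psi=\psi^2/\norm{\psi}^2$. For $\psi>0$, the local energy $f_\psi=\Hcal\psi/\psi$ has mean $\Lcal(\psi)$ and variance $\sigma^2(\psi)$ under $\pi_\psi$. A positive ansatz is written as $\psi_\theta=e^{\phi_\theta/2}$ with $\theta\in\Rbb^p$, and we abbreviate $\pi_\theta$, $f_\theta$, $\Lcal(\theta)$, $\delta(\theta)$ and $\sigma(\theta)$. The gradient of $\Lcal(\theta)$ and its estimator from samples $x_1,\dots,x_n$ are
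\begin{align}
g(\theta)&=\Ebb_{\pi_\theta}\big[(f_\theta-\Lcal(\theta))\nabla_\theta\phi_\theta\big],\notag\\
\hat g(\theta)&=\frac1n\sum_{i=1}^n\Big(f_\theta(x_i)-\frac1n\sum_{j=1}^nf_\theta(x_j)\Big)\nabla_\theta\phi_\theta(x_i).\label{eq:ghat}
\end{align}
Up to the normalization of $\hat g$, Algorithm \ref{alg:sgd} is the method of \cite{li}.

\begin{algorithm}[ht]
\caption{MCMC-SGD}
\label{alg:sgd}
\begin{algorithmic}[1]
\REQUIRE A starting point $\theta_0$, a stepsize $\alpha$ and a sample size $n$.
\FOR{$k=0,1,2,\dots$}
\STATE Run a chain with stationary law $\pi_{\theta_k}$, discard $n_0$ steps and keep the next $n$ states.
\STATE Set $\theta_{k+1}=\theta_k-\alpha\hat g(\theta_k)$, with $\hat g$ from \eqref{eq:ghat}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Energy analysis of low-variance points}
\label{sec:energy}

The results of this section concern a single vector $\psi\geq0$, however it was obtained. The argument has two parts. We first replace $\psi$ by a nearby vector that is the exact ground state of $\Hcal+W$. The potential $W$ is constructed so that, in an averaged sense, it changes by about $(\sigma^3/N)^{1/2}$ under one local update. We then show that such a slowly varying potential cannot hold a state at a high energy.

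\subsection{Notation and definitions}

For $x\neq y$ let $K(x,y)=-\Hcal(x,y)\geq0$, and let $K(x,x)=0$. Sums over $\{x,y\}$ run over unordered pairs. For $\psi>0$ define
\begin{equation*}
\Dcal_\psi(u,w)=\sum_{\{x,y\}}K(x,y)\psi(x)\psi(y)\,(u(x)-u(y))(w(x)-w(y)),\qquad \Dcal_\psi(u)=\Dcal_\psi(u,u).
\end{equation*}
Symmetry of $\Hcal$ gives the standard ground-state identity
\begin{equation}
\label{eq:gsi}
\iprod{u\psi}{\Hcal(w\psi)}=\iprod{uw\psi}{\Hcal\psi}+\Dcal_\psi(u,w).
\end{equation}
It also holds for any partial sum of the terms $h_a$, with the corresponding kernel $K$. In particular, if $W$ is diagonal and $(\Hcal+W)\varphi=\lambda\varphi$ with $\varphi>0$, then $\lambda$ is the smallest eigenvalue of $\Hcal+W$.

A \emph{block} is a set $A$ of sites. We split $\Hcal=\Hcal_A+\Hcal_{\partial A}+\Hcal_{A^c}$ into the terms inside $A$, the terms that meet both $A$ and $A^c$, and the terms inside $A^c$. Let $\Gamma_A$ be the sum of $\norm{h_a}$ over the terms of $\Hcal_{\partial A}$.

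\begin{definition}[moves and sectors]
Suppose that $h_a(y,y')\leq-1$ for two distinct spin patterns $y,y'$ on $S_a$. The involution $T$ of $\Xcal$ that exchanges these patterns on $S_a$, and fixes all configurations showing neither, is a \emph{move} with support $S_a$. The \emph{sectors} of a block $A$ are the orbits in $\{-1,1\}^A$ of the moves supported in $A$. We denote by $e_A(x)$ the smallest eigenvalue of the principal submatrix of $\Hcal_A$ on the sector containing $x|_A$.
\end{definition}

With a transverse field there is only one sector, and $e_A$ is the ground-state energy of the block. For the Heisenberg model on a connected block, scaled so that its exchanges are moves, $e_A(x)$ is the lowest energy at the magnetization of $x|_A$.

\subsection{Analysis of the energy error}

We state the main theorem first and derive it from Lemmas \ref{lem:reg} and \ref{lem:block}. Lemma \ref{lem:reg} constructs the potential $W$. Lemma \ref{lem:block} bounds the energy of one block, and it rests on the two estimates in Lemmas \ref{lem:ratio} and \ref{lem:cutoff}.

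\begin{theorem}
\label{thm:main}
Let Assumption \ref{asm:H} hold, let $\epsilon\in(0,1)$, and let $\psi\geq0$ be any nonzero vector.
\begin{enumerate}
\item[(1)] For every partition of the sites into blocks $A$ of size at most $b$,
\begin{equation}
\label{eq:general}
\Lcal(\psi)\leq\sum_A\Ebb_{\pi_\psi}[e_A]+3\sum_A\Gamma_A+\epsilon N+C\sigma^3(\psi),
\end{equation}
where $C$ depends only on $J$, $b$ and $\epsilon$.
\item[(2)] If $\Hcal$ is a lattice model with a transverse field, then
\begin{equation}
\label{eq:main}
\Lcal(\psi)-E_0\leq\epsilon N+C_\epsilon\,\sigma^3(\psi),
\end{equation}
where $C_\epsilon$ depends only on $d$, $R$, $J$ and $\epsilon$. For models of Ising type one can take $C_\epsilon=\exp(c\epsilon^{-d})$ with $c=c(d,R,J)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) We may assume that $\norm{\psi}=1$ and that $\Hcal$ is irreducible. If it is not, add the terms $-sX_i$ with $0<s<1$, replace $J$ by $J+1$, and let $s\to0$. This changes neither the moves nor $\Gamma_A$, and the other quantities in \eqref{eq:general} are continuous in $s$.

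Write $\sigma=\sigma(\psi)$ and apply Lemma \ref{lem:reg} with $\Lambda=1+24J\sigma/\epsilon$. The unit vector $\bar\varphi=\varphi/\norm{\varphi}$ satisfies $\norm{\bar\varphi-\psi}\leq6\sigma/\Lambda$. The matrix $\Hcal-\sum_Ae_A$ has norm at most $2JN$. Hence its expectations in $\psi$ and $\bar\varphi$ differ by at most $24JN\sigma/\Lambda\leq\epsilon N$.

Next take $\zeta=1$ in \eqref{eq:gradW}. Since $\norm{K}\leq2JN$, $\delta(\psi)\leq2JN$ and $\norm{\varphi}^2\geq1/2$, the bounds \eqref{eq:weights} give
\begin{equation*}
G:=\sum_{\{x,y\}}K(x,y)\bar\varphi(x)\bar\varphi(y)|W(x)-W(y)|\leq2\sigma\sqrt{2\Lambda(11JN+9\sigma^2)}.
\end{equation*}
Apply Lemma \ref{lem:block} to $\bar\varphi$ and $W-\lambda$ in every block. There are at most $N$ blocks, and the quantities $G_A$ of \eqref{eq:GA} sum to at most $G$. Also $\norm{\Hcal-\sum_A\Hcal_A}\leq\sum_A\Gamma_A$. It follows that
\begin{equation*}
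\Lcal(\psi)-\sum_A\Ebb_{\pi_\psi}[e_A]\leq3\sum_A\Gamma_A+2\epsilon N+C_0G .
\end{equation*}
The last term is at most $C_1(\sigma+\sigma^{3/2})(\sqrt N+\sigma)$, where $C_1$ is polynomial in $C_0$, $J$ and $1/\epsilon$. Each of the four products is at most $N^{1-a/3}\sigma^a$ for some $a\in\{1,\frac32,2,\frac52\}$. Young's inequality yields $C_0G\leq\epsilon N+C\sigma^3$, with $C$ polynomial in $C_1$ and $1/\epsilon$. Replacing $\epsilon$ by $\epsilon/3$ proves \eqref{eq:general}.

(2) Let $\ell=\lceil16dRJ/\epsilon\rceil$. Cut the lattice into boxes whose sides have between $\ell$ and $2\ell$ sites, or use a single block if its side is shorter than $\ell$. Every term of $\Hcal_{\partial A}$ contains a site of $A$ within distance $R$ of $A^c$. Such sites form a fraction at most $2dR/\ell$ of $A$, so $4\sum_A\Gamma_A\leq\epsilon N/2$. Moreover $E_0\geq\sum_Ae_A-\sum_A\Gamma_A$, as in Anderson's bound \cite{anderson}. Now use (1) with $\epsilon/2$ and $b=(2\ell)^d$. For models of Ising type, Lemma \ref{lem:block} gives $C_0=e^{cb}/\epsilon$, which leads to the stated constant.
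\end{proof}

If every nonzero off-diagonal entry of the terms defines a move, then $\Hcal_A\geq e_A$, and so $\Lcal(\psi)\geq\sum_A\Ebb_{\pi_\psi}[e_A]-\sum_A\Gamma_A$. Thus \eqref{eq:general} is two-sided for the Heisenberg model: when $\sigma^2=o(N^{2/3})$, the laws of the magnetizations of large blocks determine the energy per site. The constant in \eqref{eq:main} is very large for small $\epsilon$. Its form $\exp(c\epsilon^{-d})$ is the scale of the false-vacuum lifetime in \cite{yin}, although we do not prove that it is optimal.

We turn to the lemmas. A positive $\psi$ is always the ground state of $\Hcal-f_\psi$, but a potential with small variance can still change a great deal under one move. The next lemma smooths it by a resolvent step followed by a nonlinear proximal step. The fourth power in $W$ allows us to use only two moments of the local energy.

\begin{lemma}
\label{lem:reg}
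Let Assumption \ref{asm:H} hold with $\Hcal$ irreducible. Let $\psi\geq0$ be a unit vector, $\delta=\delta(\psi)$, $\sigma=\sigma(\psi)$ and $\Lambda\geq1+4\sigma$. There are positive functions $\varphi,q$ and a number $\lambda$ such that, with $W=\Lambda q^4$ and $\Phi=q^3\varphi$, we have $(\Hcal+W)\varphi=\lambda\varphi$ and
\begin{gather}
\norm{\varphi}^2\geq\tfrac12,\qquad \norm{\varphi-\psi}\leq3\sigma/\Lambda,\qquad \delta(\varphi)\geq\delta-11\sigma^2,\label{eq:close}\\
\norm{\Phi}^2\leq\tfrac94,\qquad \Dcal_\varphi(q^3)\leq\delta+9\sigma^2,\qquad \iprod{\Phi}{(\Hcal-E_0)\Phi}\leq3\delta+9\sigma^2.\label{eq:weights}
\end{gather}
Moreover, for every symmetric function $\zeta:\Xcal\times\Xcal\to[0,1]$,
\begin{equation}
\label{eq:gradW}
\begin{aligned}
&\sum_{\{x,y\}}K(x,y)\varphi(x)\varphi(y)|W(x)-W(y)|\,\zeta(x,y)\\
&\qquad\leq\sigma\sqrt{2\Lambda}\,\Big(4\sum_{\{x,y\}}K(x,y)\Phi(x)\Phi(y)\zeta(x,y)^2+\Dcal_\varphi(q^3)\Big)^{1/2}.
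\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Resolvent step.} Put $M=\delta+\Lambda$ and $w(z)=(\delta+M)/(z+M)$. Let $\psi_1$ be the normalization of $w(\Hcal-E_0)\psi$. The matrix $(\Hcal-E_0+M)^{-1}=\int_0^\infty e^{-t(\Hcal-E_0+M)}dt$ has positive entries, so $\psi_1>0$.

Let $Z\geq0$ have the spectral distribution of $\Hcal-E_0$ in $\psi$, with mean $\delta$ and variance $\sigma^2$. Jensen's inequality gives $\Ebb[w(Z)^2]\geq1$. For $z\geq0$ we have
\begin{equation*}
0<w(z)\leq2,\qquad |w(z)-1|\leq\frac{|z-\delta|}{M},\qquad 0\leq(\delta-z)(w(z)^2-1)\leq\frac{3(z-\delta)^2}{M}.
\end{equation*}
Normalizing a vector of length at least one is the projection onto the unit ball, so it does not increase the distance to $\psi$. The three inequalities therefore give, in order,
\begin{equation}
\label{eq:psi1}
\sigma(\psi_1)\leq2\sigma,\qquad \norm{\psi_1-\psi}\leq\sigma/\Lambda,\qquad 0\leq\delta-\delta(\psi_1)\leq3\sigma^2.
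\end{equation}
Let $\bar f=f_{\psi_1}-\Lcal(\psi_1)$. From $(\Hcal-E_0+M)\psi_1\geq0$ we obtain the pointwise bound $\bar f\geq-2\delta-\Lambda$.

\textbf{Proximal step.} In the rest of the proof, $\Ebb$ and $\norm{\cdot}_2$ refer to the measure $\psi_1^2$. The functional
\begin{equation*}
q\mapsto\Dcal_{\psi_1}(q)+\Ebb\big[(\bar f-\Lambda)q^2+\tfrac{\Lambda}{3}q^6\big]
\end{equation*}
is coercive, is negative at $q=1$, and does not increase when $q$ is replaced by $|q|$. So it has a nonzero minimizer $q\geq0$. With $v=q^4-1$, the optimality condition is
\begin{equation}
\label{eq:EL}
\Dcal_{\psi_1}(q,u)+\Ebb[(\bar f+\Lambda v)qu]=0\qquad\text{for all }u.
\end{equation}
By \eqref{eq:gsi}, $\varphi=q\psi_1$ solves $(\Hcal+\Lambda v)\varphi=\Lcal(\psi_1)\varphi$. This is the eigenvalue equation of the lemma, and irreducibility forces $\varphi>0$.

Take $u=q^3-1/q$ in \eqref{eq:EL}. Since $\Dcal_{\psi_1}(q,1/q)\leq0$, we get $\Dcal_{\psi_1}(q,q^3)+\Lambda\norm{v}_2^2\leq2\sigma\norm{v}_2$. For $s,t>0$ we have $(s^2-t^2)^2\leq2(s-t)(s^3-t^3)$. Hence
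\begin{equation}
\label{eq:v}
\norm{v}_2\leq2\sigma/\Lambda\leq\tfrac12,\qquad \Dcal_{\psi_1}(q^2)\leq2\sigma^2/\Lambda.
\end{equation}
Taking $u=1/q$, and then the indicator of a maximum point of $q$, gives
\begin{equation}
\label{eq:maxq}
\Ebb[v]\geq0,\qquad \Lambda\max q^4\leq2(\delta+\Lambda).
\end{equation}

\textbf{Proof of the bounds.} We have $|q-1|\leq|q^2-1|\leq|v|$. Thus $\norm{\varphi}^2\geq1/2$ and $\norm{\varphi-\psi_1}\leq2\sigma/\Lambda$. By \eqref{eq:gsi},
\begin{equation*}
\Lcal(\varphi)-\Lcal(\psi_1)\geq\Ebb[\bar f(q^2-1)]/\norm{\varphi}^2\geq-8\sigma^2/\Lambda .
\end{equation*}
Together with \eqref{eq:psi1}, this proves \eqref{eq:close}.

Next, $\norm{\Phi}^2=\norm{1+v}_2^2\leq9/4$. The inequality $|s^3-t^3|\leq\frac32\max(s,t)|s^2-t^2|$, with \eqref{eq:v} and \eqref{eq:maxq}, gives
\begin{equation*}
\Dcal_\varphi(q^3)\leq\tfrac94(\max q^4)\,\Dcal_{\psi_1}(q^2)\leq9(\delta+\Lambda)\sigma^2/\Lambda^2\leq\tfrac{9}{16}\delta+9\sigma^2.
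\end{equation*}
Since $q^8v\geq v$ and $\Ebb[v]\geq0$, identity \eqref{eq:gsi} yields
\begin{equation*}
\iprod{\Phi}{(\Hcal-E_0)\Phi}=\Ebb\big[q^8(\delta(\psi_1)-\Lambda v)\big]+\Dcal_\varphi(q^3)\leq\tfrac94\delta+\Dcal_\varphi(q^3).
\end{equation*}
This proves \eqref{eq:weights}.

Finally, with $s=q(x)$ and $t=q(y)$, the summand on the left of \eqref{eq:gradW} equals
\begin{equation*}
\Lambda K(x,y)\psi_1(x)\psi_1(y)\cdot|s^2-t^2|\cdot st(s^2+t^2)\zeta(x,y).
\end{equation*}
Apply the Cauchy--Schwarz inequality, the second bound in \eqref{eq:v}, and
\begin{equation*}
st(s^2+t^2)^2=4s^3t^3+st(s^2-t^2)^2\leq4s^3t^3+(s^3-t^3)^2 .
\end{equation*}
The result is \eqref{eq:gradW}.
\end{proof}

In the next three lemmas, Assumption \ref{asm:H} holds, $\varphi>0$ is a unit vector, and $(\Hcal+W)\varphi=0$ for a diagonal $W$. We fix a block $A$ with $|A|\leq b$. Expectations refer to $\varphi^2$, and $\Dout$ is the form $\Dcal_\varphi$ built from $\Hcal_{A^c}$. We put
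\begin{equation}
\label{eq:GA}
G_A=\sum_{\{x,y\}:\ x=y\text{ on }A^c}K(x,y)\varphi(x)\varphi(y)|W(x)-W(y)|.
\end{equation}
This sum gives little weight to a pair on which $\varphi$ drops sharply. We first show that such drops are rare.

\begin{lemma}
\label{lem:ratio}
Let $T$ be a move supported in $A$, let $0<t\leq1/2$, and set $r(x)=\varphi(Tx)/\varphi(x)$ and $\xi_{T,t}=(1-r/t)_+$. Then
\begin{equation}
\label{eq:ratio}
\Ebb[\xi_{T,t}]+\Dout(\xi_{T,t})\leq2J^2b^2t+G_A/t .
\end{equation}
If $\Hcal$ is of Ising type and $t=1/(8J)$, the term $2J^2b^2t$ can be omitted.
\end{lemma}

\begin{proof}
Write $\xi=\xi_{T,t}$. If $\xi(x)>0$, then $Tx\neq x$, $K(x,Tx)\geq1$ and $\xi(Tx)=0$. The equation $\Hcal\varphi=-W\varphi$ therefore gives
\begin{equation}
\label{eq:commutator}
\sum_x\xi(x)\big[\varphi(x)(\Hcal\varphi)(Tx)-\varphi(Tx)(\Hcal\varphi)(x)\big]\geq-G_A .
\end{equation}
Let $S$ be the support of $T$. Split $\Hcal=\Hcal'+\Hcal''$, where $\Hcal'$ collects the terms that meet $S$.

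The matrix $\Hcal''$ commutes with $T$. By \eqref{eq:gsi}, its contribution to \eqref{eq:commutator} is
\begin{equation*}
\iprod{\xi\varphi}{\Hcal''(r\varphi)}-\iprod{\xi r\varphi}{\Hcal''\varphi}=\Dcal''_\varphi(\xi,r)\leq-t\,\Dcal''_\varphi(\xi)\leq-t\,\Dout(\xi),
\end{equation*}
where $\Dcal''_\varphi$ is built from $\Hcal''$. Here we used that $\xi$ is a nonincreasing, $(1/t)$-Lipschitz function of $r$.

The matrix $Y=J|S|-\Hcal'$ has nonnegative entries and norm at most $2J|S|$. Also $(Y\varphi)(Tx)\geq\varphi(x)$ when $\xi(x)>0$. Multiples of the identity cancel in \eqref{eq:commutator}, so the contribution of $\Hcal'$ is at most $-\Ebb[\xi]+\iprod{\xi r\varphi}{Y\varphi}$. Since $\xi r\leq t\xi$ and $\xi\leq1$,
\begin{equation*}
\iprod{\xi r\varphi}{Y\varphi}\leq2Jbt\sqrt{\Ebb[\xi]}\leq\tfrac12\Ebb[\xi]+2J^2b^2t^2 .
\end{equation*}
Thus $\frac12\Ebb[\xi]+t\,\Dout(\xi)\leq2J^2b^2t^2+G_A$, which implies \eqref{eq:ratio}.

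For a model of Ising type, $T$ flips one spin and $Y\varphi\leq(2J+r)\varphi$. Then $\iprod{\xi r\varphi}{Y\varphi}\leq t(2J+t)\Ebb[\xi]\leq\frac12\Ebb[\xi]$, and the additive term disappears.
\end{proof}

Let $\mathfrak G$ be the group generated by the moves supported in $A$, and let
\begin{equation*}
\omega(x)=\max_{U\in\mathfrak G}|W(Ux)-W(x)|.
\end{equation*}
The next lemma removes the configurations on which $\omega$ is not controlled, at a small cost in mass and energy.

\begin{lemma}
\label{lem:cutoff}
For each $\beta>0$ there is a function $\eta:\Xcal\to[0,1]$ such that
\begin{equation*}
\Ebb[1-\eta]+\Dout(\eta)+\Ebb[\eta^2\omega]\leq\beta+CG_A,
\end{equation*}
where $C$ depends only on $J$, $b$ and $\beta$. For models of Ising type one can take $C=e^{cb}$ with $c=c(J)$.
\end{lemma}

\begin{proof}
If there are no moves, take $\eta=1$. Otherwise, let $|U|$ be the least number of moves with product $U$. The group acts faithfully on $\{-1,1\}^A$. Hence $|\mathfrak G|\leq m$ and $|U|\leq k_0$, where $m$ and $k_0$ depend only on $b$. Given $t_0,\dots,t_{k_0}\in(0,1/2]$, put $\kappa_k=\prod_{j<k}(t_j/2)$ and
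\begin{equation}
\label{eq:eta}
\eta(x)=\min_{U,T}\big(1-2\xi_{T,t_{|U|}}(Ux)\big)_+ ,
\end{equation}
where $U$ ranges over $\mathfrak G$ and $T$ over the moves supported in $A$.

If the term $(U,T)$ is positive at $x$, then $\varphi(TUx)>(t_{|U|}/2)\varphi(Ux)$. By induction on $k$, if all terms with $|U|<k$ are positive at $x$, then
\begin{equation}
\label{eq:harnack}
\varphi(Ux)\geq\kappa_k\varphi(x)\qquad\text{whenever }|U|\leq k.
\end{equation}

For a given $y$, choose a minimizing pair $(U,T)$ in \eqref{eq:eta} with $k=|U|$ as small as possible, and write $\xi=\xi_{T,t_k}$. All terms of smaller length exceed $\eta(y)\geq0$, so \eqref{eq:harnack} holds at $y$. Therefore
\begin{equation*}
\varphi(y)^2(1-\eta(y))\leq2\kappa_k^{-2}\varphi(Uy)^2\xi(Uy).
\end{equation*}
If $\eta(x)>\eta(y)$, then $\eta(x)>0$ and \eqref{eq:harnack} holds at $x$ as well. Bounding $\eta(x)$ by the same term $(U,T)$ gives
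\begin{equation*}
\varphi(x)\varphi(y)(\eta(x)-\eta(y))^2\leq4\kappa_k^{-2}\varphi(Ux)\varphi(Uy)(\xi(Ux)-\xi(Uy))^2.
\end{equation*}
We bound both right-hand sides by their sums over all pairs $(U,T)$. Each $U$ is a bijection that preserves the entries of $\Hcal_{A^c}$. Lemma \ref{lem:ratio} then yields
\begin{equation*}
\Ebb[1-\eta]+\Dout(\eta)\leq4m^2\sum_{k=0}^{k_0}\kappa_k^{-2}\big(2J^2b^2t_k+G_A/t_k\big).
\end{equation*}
The number $\kappa_k$ involves only $t_0,\dots,t_{k-1}$. So we can choose the $t_k$ one after another such that the terms without $G_A$ sum to at most $\beta$.

Telescoping along a shortest word gives $\omega(x)\leq\sum_{U,T}|W(TUx)-W(Ux)|$. If $\eta(x)>0$, then $\varphi(x)^2\leq\kappa_{k_0}^{-2}\varphi(Ux)\varphi(TUx)$ by \eqref{eq:harnack}. Hence $\Ebb[\eta^2\omega]\leq2m^2\kappa_{k_0}^{-2}G_A$.

For models of Ising type we have $m=2^b$ and $k_0=b$, and we take every $t_k=1/(8J)$.
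\end{proof}

We can now compare $\varphi$ with vectors in which the block is reset to its lowest state. The reset does not increase the energy outside the block. This is a discrete form of the Hoffmann-Ostenhof inequality \cite{hoffmann}.

\begin{lemma}
\label{lem:block}
For each $\epsilon\in(0,1)$ there is $C_0=C_0(J,b,\epsilon)$ such that
\begin{equation*}
\iprod{\varphi}{\Hcal_A\varphi}\leq\Ebb[e_A]+2\Gamma_A+\epsilon+C_0G_A .
\end{equation*}
For models of Ising type one can take $C_0=e^{cb}/\epsilon$ with $c=c(J)$.
\end{lemma}

\begin{proof}
Take $\eta$ from Lemma \ref{lem:cutoff} with $\beta=\epsilon^2/(16J^2b^2)$. Write $x=(y,z)$ with $y=x|_A$. For a sector $s$, let $v_s$ be a lowest unit eigenvector of the submatrix of $\Hcal_A$ on $s$, extended by zero. Define
\begin{equation*}
m_s(z)=\Big(\sum_{y\in s}\eta(y,z)^2\varphi(y,z)^2\Big)^{1/2},\qquad \Psi_s(y,z)=v_s(y)m_s(z).
\end{equation*}
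Directly from the definitions,
\begin{gather*}
\sum_s\iprod{\Psi_s}{\Hcal_A\Psi_s}=\Ebb[\eta^2e_A],\qquad
\sum_s\iprod{\Psi_s}{\Hcal_{\partial A}\Psi_s}\leq\Gamma_A,\\
\sum_s\iprod{\Psi_s}{W\Psi_s}\leq\Ebb[\eta^2(W+\omega)].
\end{gather*}
By Cauchy--Schwarz, $m_s(z)m_s(z')\geq\sum_{y\in s}(\eta\varphi)(y,z)(\eta\varphi)(y,z')$, with equality when $z=z'$. The off-diagonal entries of $\Hcal_{A^c}$ are nonpositive, so
\begin{equation*}
\sum_s\iprod{\Psi_s}{\Hcal_{A^c}\Psi_s}\leq\iprod{\eta\varphi}{\Hcal_{A^c}(\eta\varphi)}=\iprod{\eta^2\varphi}{\Hcal_{A^c}\varphi}+\Dout(\eta).
\end{equation*}
The four left-hand sides have a nonnegative sum, because $\Hcal+W$ is positive semidefinite. Using $(\Hcal_{A^c}+W)\varphi=-(\Hcal_A+\Hcal_{\partial A})\varphi$, we obtain
\begin{equation*}
\iprod{\eta^2\varphi}{(\Hcal_A-e_A)\varphi}\leq2\Gamma_A+\Dout(\eta)+\Ebb[\eta^2\omega].
\end{equation*}
Since $\norm{\Hcal_A-e_A}\leq2Jb$, removing $\eta^2$ on the left costs at most
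\begin{equation*}
4Jb\sqrt{\Ebb[1-\eta]}\leq\frac\epsilon2+\frac{8J^2b^2}{\epsilon}\Ebb[1-\eta].
\end{equation*}
Lemma \ref{lem:cutoff} now gives the claim with $C_0=8J^2b^2C/\epsilon$.
\end{proof}

\subsection{A size-independent bound at weak coupling}

In this subsection we remove the term $\epsilon N$, and all geometric restrictions, when the interaction is weak. Write $x_S=\prod_{i\in S}x_i$.

\begin{assumption}
\label{asm:weak}
$\Hcal$ has the form \eqref{eq:ising} with $V=\sum_{S\neq\emptyset}V_Sx_S$ and $\max_i\sum_{S\ni i}|V_S|\leq1/10$.
\end{assumption}

The norm of $V$ may still be of order $N$, and the interactions may have any range and any order. The first lemma is the fixed-point construction of Kirkwood and Thomas \cite{kirkwood} and of Datta and Kennedy \cite{datta}. We include its proof to fix the constants.

\begin{lemma}
\label{lem:KT}
Under Assumption \ref{asm:weak}, $\Hcal$ has a ground state $\psi_0=\exp(\sum_{S\neq\emptyset}u_Sx_S)$ with $\norm{u}_*:=\max_i\sum_{S\ni i}|S||u_S|\leq\rho:=1/16$.
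\end{lemma}

\begin{proof}
Put $u_i=\sum_{S\ni i}u_Sx_S$, and let $[\,\cdot\,]_S$ denote the coefficient of $x_S$. The local energy of $\psi_0$ is $V-\sum_ie^{-2u_i}$. It is constant if and only if
\begin{equation}
\label{eq:KT}
u_S=\frac{1}{2|S|}\Big(\sum_{k\geq2}\frac{(-2)^k}{k!}\sum_i[u_i^k]_S-V_S\Big)\qquad\text{for all }S\neq\emptyset .
\end{equation}
A product $x_{S_1}\cdots x_{S_k}$ involves the site $j$ only if some $S_l$ contains $j$. Choosing $l$, then $S_l\ni j$, then $i\in S_l$, and then the other sets, we find $\sum_{S\ni j}\sum_i|[u_i^k]_S|\leq k\norm{u}_*^k$. Hence, for $\norm{u}_*\leq\rho$, the right side of \eqref{eq:KT} has norm at most $\rho(e^{2\rho}-1)+1/20<\rho$. Brouwer's theorem gives a solution. A positive eigenvector is a ground state by \eqref{eq:gsi}.
\end{proof}

For a positive function $F$ let $\zeta_F(x,y)=|F(x)-F(y)|/(F(x)+F(y))$. The next lemma takes the place of Lemma \ref{lem:block}. Its proof is a discrete Bochner computation in the spirit of \cite{caputo}.

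\begin{lemma}
\label{lem:bochner}
Let Assumption \ref{asm:weak} hold. If $\varphi=F\psi_0$ is a positive eigenvector of $\Hcal+W$ with $W$ diagonal, then
\begin{equation*}
\iprod{\varphi}{(\Hcal-E_0)\varphi}\leq2\sum_{\{x,y\}}K(x,y)\varphi(x)\varphi(y)|W(x)-W(y)|\,\zeta_F(x,y).
\end{equation*}
\end{lemma}

\begin{proof}
Write $\partial_iF(x)=F(x^i)-F(x)$ and $x^{ij}=(x^i)^j$, and set
\begin{equation*}
z_i(x)=\frac{\partial_iF(x)}{F(x)+F(x^i)},\qquad D_i=\sum_x\psi_0(x)\psi_0(x^i)(\partial_iF(x))^2 .
\end{equation*}
By \eqref{eq:gsi}, $\sum_iD_i=2\iprod{\varphi}{(\Hcal-E_0)\varphi}$. Up to an additive constant, $W(x)$ equals $\sum_j\psi_0(x^j)\partial_jF(x)/\varphi(x)$. Therefore $\varphi(x)\varphi(x^i)\partial_iW(x)=\sum_jI_{ij}(x)$, where
\begin{gather*}
I_{ij}(x)=P\,F(x)\,\partial_jF(x^i)-Q\,F(x^i)\,\partial_jF(x),\\
P=\psi_0(x)\psi_0(x^{ij}),\qquad Q=\psi_0(x^i)\psi_0(x^j).
\end{gather*}
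We estimate $\sum_xz_iI_{ij}$, using $\psi_0(x^i)\leq e^{2\rho}\psi_0(x)$ from Lemma \ref{lem:KT}.

For $j=i$ we have $z_iI_{ii}\leq-\min(P,Q)(\partial_iF)^2$. Hence $\sum_xz_iI_{ii}\leq-e^{-2\rho}D_i$.

For $j\neq i$, first replace both $P$ and $Q$ by $\sqrt{PQ}$. This turns $I_{ij}(x)$ into
\begin{equation*}
\sqrt{PQ}\,\big(F(x)F(x^{ij})-F(x^i)F(x^j)\big).
\end{equation*}
This expression changes sign under $x\mapsto x^j$ and has the sign of $z_i(x^j)-z_i(x)$. Its sum against $z_i$ is therefore nonpositive.

It remains to bound the cost of the replacement. Let $\rho_{ij}=\sum_{S\ni i,j}|u_S|$, so that $|\log(P/Q)|\leq4\rho_{ij}$ and $\sum_{j\neq i}\rho_{ij}\leq\rho$. Then
\begin{equation*}
|Q-\sqrt{PQ}|\leq2\rho_{ij}e^{2\rho}Q\leq2\rho_{ij}e^{4\rho}\sqrt{\psi_0(x)\psi_0(x^i)}\sqrt{\psi_0(x)\psi_0(x^j)}.
\end{equation*}
Also $|z_i(x)|F(x^i)\leq|\partial_iF(x)|$. By Cauchy--Schwarz, replacing $Q$ costs at most $2\rho_{ij}e^{4\rho}\sqrt{D_iD_j}$. The substitution $x\mapsto x^i$ gives the same bound for $P$. Summing over $i$ and $j$,
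\begin{equation*}
\sum_{i,x}z_i(x)\varphi(x)\varphi(x^i)\partial_iW(x)\leq-\big(e^{-2\rho}-4\rho e^{4\rho}\big)\sum_iD_i\leq-\frac12\sum_iD_i .
\end{equation*}
Each unordered pair occurs twice on the left, and the claim follows.
\end{proof}

\begin{theorem}
\label{thm:weak}
Let Assumption \ref{asm:weak} hold. For every $N$ and every nonzero $\psi\geq0$,
\begin{equation}
\label{eq:weak}
\Lcal(\psi)-E_0\leq320\,\sigma^2(\psi)\big(1+4\sigma(\psi)\big).
\end{equation}
\end{theorem}

\begin{proof}
Normalize $\psi$, apply Lemma \ref{lem:reg} with $\Lambda=1+4\sigma$, and write $\varphi=F\psi_0$. Since $\zeta_F(x,y)=\tanh(\frac12|\log F(x)-\log F(y)|)$, we have $\zeta_F\leq\zeta_{q^3F}+\zeta_{q^3}$. Every positive $u$ satisfies $4u(x)u(y)\zeta_u(x,y)^2\leq(u(x)-u(y))^2$. Using $\Phi=(q^3F)\psi_0=q^3\varphi$, we get
\begin{equation*}
4\sum_{\{x,y\}}K(x,y)\Phi(x)\Phi(y)\zeta_F(x,y)^2+\Dcal_\varphi(q^3)\leq2\Dcal_{\psi_0}(q^3F)+3\Dcal_\varphi(q^3)\leq9(\delta+5\sigma^2).
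\end{equation*}
The last step uses $\Dcal_{\psi_0}(q^3F)=\iprod{\Phi}{(\Hcal-E_0)\Phi}$ and \eqref{eq:weights}. Now \eqref{eq:close}, Lemma \ref{lem:bochner} and \eqref{eq:gradW} give
\begin{equation*}
\delta-11\sigma^2\leq2\iprod{\varphi}{(\Hcal-E_0)\varphi}\leq4\sigma\sqrt{18\Lambda(\delta+5\sigma^2)}\leq\tfrac12(\delta+5\sigma^2)+144\sigma^2\Lambda .
\end{equation*}
Hence $\delta\leq27\sigma^2+288\sigma^2\Lambda$, which implies \eqref{eq:weak}.
\end{proof}

\subsection{Sharpness}

We now show that the power $\sigma^3$ cannot be lowered. The energy filters of \cite{banuls,rai} apply a function of $\Hcal$, which in general destroys positivity. We filter by the local energy instead. This amounts to one additional neuron whose input is $f_\psi$.

\begin{theorem}
\label{thm:sharp}
Let $\Hcal$ be a lattice model satisfying Assumption \ref{asm:H}. Let $\psi=\exp(\sum_iu_i)$, where $|u_i|\leq D$ and $u_i$ depends only on the spins within distance $R$ of $i$. There is $\lambda\in\Rbb$ such that
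\begin{equation*}
\psi_\lambda=\frac{\psi}{\cosh\big((f_\psi-\lambda)/N^{1/3}\big)}
\end{equation*}
satisfies, with $C=C(d,R,J,D)$,
\begin{equation}
\label{eq:squeeze}
\sigma^2(\psi_\lambda)\leq CN^{2/3},\qquad |\Lcal(\psi_\lambda)-\Lcal(\psi)|\leq C\big(\sigma(\psi)+N^{1/3}\big).
\end{equation}
If $\Hcal$ has a transverse field, then for all large $N$ there is a positive vector with variance at most $CN^{2/3}$ and energy error at least $cN$. Here $c,C>0$ depend only on $d,R,J$.
\end{theorem}

\begin{proof}
Normalize $\psi$, write $f=f_\psi$, and define
\begin{equation*}
\mathsf Au(x)=\sum_yK(x,y)\frac{\psi(y)}{\psi(x)}\big(u(y)-u(x)\big).
\end{equation*}
Then $\Hcal(u\psi)=(fu-\mathsf Au)\psi$, and the rates of $\mathsf A$ at any point sum to at most $CN$. Both $f$ and $\mathsf Af$ are sums over the sites of bounded functions of bounded range. So each changes by at most $C$ between $x$ and $y$ when $K(x,y)>0$. Summation by parts gives
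\begin{equation}
\label{eq:drift}
\Ebb_{\pi_\psi}\big[(\mathsf Af)^2\big]=-\Dcal_\psi(f,\mathsf Af)\leq CN .
\end{equation}

Let $w=N^{1/3}$, $\chi=1/\cosh$ and $\chi_\lambda=\chi((f-\lambda)/w)$. The functions $t\chi(t)$, $\chi'$ and $\chi''$ lie in $L^2(\Rbb)$, and
\begin{equation*}
\norm{\chi(\cdot+s)-\chi-s\chi'}_{L^2}\leq\tfrac12s^2\norm{\chi''}_{L^2}.
\end{equation*}
For fixed $x$, the norm of $\lambda\mapsto(f(x)-\lambda)\chi_\lambda(x)-\mathsf A\chi_\lambda(x)$ in $L^2(d\lambda/w)$ is therefore at most $C(w+|\mathsf Af(x)|/w+N/w^2)$. Squaring, averaging over $\pi_\psi$ and using \eqref{eq:drift}, we obtain
\begin{equation*}
\int\norm{(\Hcal-\lambda)\psi_\lambda}^2\frac{d\lambda}{2w}\leq C\Big(w^2+\frac{N}{w^2}+\frac{N^2}{w^4}\Big)\leq CN^{2/3}.
\end{equation*}
The measure $\norm{\psi_\lambda}^2d\lambda/(2w)$ is the law of $f(x)+wZ$, where $x\sim\pi_\psi$ and $Z$ is independent with density $\chi^2/2$. By Markov's inequality, some $\lambda$ satisfies both
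\begin{equation*}
\norm{(\Hcal-\lambda)\psi_\lambda}\leq Cw\norm{\psi_\lambda}\quad\text{and}\quad|\lambda-\Lcal(\psi)|\leq C(\sigma(\psi)+w).
\end{equation*}
This proves \eqref{eq:squeeze}.

For the last claim, let $E(t)$ be the energy of the product vector $(\cos t,\sin t)^{\otimes N}$. The transverse field and the signs of the other terms give $E'(0)\leq-2N$, and locality gives $|E''|\leq CN$. Hence $E'\leq-N$ on $[0,2t_0]$ for a constant $t_0\in(0,\pi/4)$, and $E(t_0)\geq E(2t_0)+t_0N\geq E_0+t_0N$. The product vector at $t_0$ has variance at most $CN$, because its spins are independent. Apply \eqref{eq:squeeze} to it.
\end{proof}

Thus neither \eqref{eq:main} nor \eqref{eq:weak} holds with a smaller power in place of $\sigma^3$. For the states just constructed, the variance per site tends to zero while the energy error per site stays bounded below. The next example shows that some restriction on the geometry or on the coupling is necessary.

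\begin{theorem}
\label{thm:expander}
There are models of Ising type on graphs of bounded degree, with $J$ fixed and $N$ arbitrarily large, that have a positive vector with $\delta(\psi)\geq10N$ and $\sigma(\psi)\leq48N2^{-N/4}$.
\end{theorem}

\begin{proof}
Take expander graphs of a fixed degree in which every vertex set $S$ with $|S|\leq N/2$ has at least $|S|$ outgoing edges \cite{hoory}. Let $\nu(x)$ count the negative spins, and let $\mathrm{cut}(x)$ count the edges with opposite spins. Put
\begin{equation*}
\Hcal=-\sum_iX_i+24\,\mathrm{cut}-12\nu,\qquad W=24\nu\,\mathbf 1\{\nu>N/2\}.
\end{equation*}
The all-negative configuration shows that $E_0\leq-12N$. The diagonal of $\Hcal+W$ is at least $12\nu$ and vanishes at $\nu=0$. So its positive unit ground state $\psi$ has an eigenvalue $\lambda\in[-N,0]$.

Let $a_k$ be the norm of $\psi$ on $\{\nu=k\}$, with $a_{N+1}=0$. The eigenvalue equation gives $12ka_k\leq N(a_{k-1}+a_{k+1})$. Downward induction yields $a_k\leq a_{k-1}/2$ for $k\geq N/4$. Hence $\norm{(\Hcal-\lambda)\psi}=\norm{W\psi}\leq48N2^{-N/4}$. This bounds $\sigma(\psi)$, and it gives $\Lcal(\psi)\geq-2N$ for large $N$.
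\end{proof}

\section{Escaping from excited states}
\label{sec:escape}

In \cite{li}, a parameter with $\sigma^2(\theta)<\epsilon$ is called an $\epsilon$-variance point. Section \ref{sec:energy} locates these points for every positive ansatz. If $\epsilon\leq1$, their total energy error is at most $1600\epsilon$ under Assumption \ref{asm:weak}. For a lattice model of Ising type, optimizing the parameter in \eqref{eq:main} bounds their error per site by $O((\log N)^{-1/d})$. Read in the other direction, the same bounds show that a state of high energy has a large residual. We now use this to estimate the speed of Algorithm \ref{alg:sgd}.

\begin{assumption}
\label{asm:alg}
(1) The function $\phi_\theta(x)$ is differentiable in $\theta$ with $\norm{\nabla_\theta\phi_\theta(x)}\leq B$, and $g$ is $L$-Lipschitz on $\Rbb^p$.

(2) For every $\theta$, the Markov operator of the sampler has norm at most $1-\gamma$ on the mean-zero functions in $L^2(\pi_\theta)$, where $\gamma>0$. The burn-in at $\theta$ satisfies $n_0\geq\gamma^{-1}(N+\max_x\phi_\theta-\min_x\phi_\theta)$.
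\end{assumption}

\subsection{Descent relative to the variance}

The following estimate of the sampling error is a simple variant of the one in \cite{li}. It has no term that survives as $\sigma\to0$.

\begin{lemma}
\label{lem:descent}
Under Assumption \ref{asm:alg}, the iterates with stepsize $\alpha=1/L$ satisfy
\begin{equation*}
\Ebb_k[\Lcal(\theta_{k+1})]\leq\Lcal(\theta_k)-\frac{1}{2L}\Big(\norm{g(\theta_k)}^2-\frac{16B^2}{n\gamma}\sigma^2(\theta_k)\Big),
\end{equation*}
where $\Ebb_k$ is the expectation conditional on the first $k$ iterations.
\end{lemma}

\begin{proof}
We omit $\theta_k$ from the notation. For a stationary chain and a mean-zero vector function $u$, summing the covariances gives $\Ebb\norm{\frac1n\sum_iu(x_i)}^2\leq\frac{2}{n\gamma}\Ebb_\pi\norm{u}^2$. With $\bar f=f-\Lcal$,
\begin{equation*}
\hat g-g=\frac1n\sum_i\big(\bar f(x_i)\nabla_\theta\phi(x_i)-g\big)-\Big(\frac1n\sum_i\bar f(x_i)\Big)\Big(\frac1n\sum_i\nabla_\theta\phi(x_i)\Big).
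\end{equation*}
At stationarity, each of the two parts has mean square at most $2B^2\sigma^2/(n\gamma)$. From any starting state, the first retained sample has density at most $1+(1-\gamma)^{n_0}/\min_x\pi(x)\leq2$ with respect to $\pi$. Hence $\Ebb_k\norm{\hat g-g}^2\leq16B^2\sigma^2/(n\gamma)$. Finally, smoothness gives $\Lcal(\theta_{k+1})\leq\Lcal(\theta_k)-(\norm{g}^2-\norm{\hat g-g}^2)/(2L)$.
\end{proof}

\subsection{Convergence to the ground-state energy}

\begin{definition}[$\mu$-saturated point]
A parameter $\theta$ is $\mu$-saturated if $\norm{g(\theta)}^2<\mu\,\sigma^2(\theta)$.
\end{definition}

For the normalized wavefunction, $\sigma$ is the length of the residual $(\Hcal-\Lcal)\psi$, and $g/2$ is the image of the residual under the transposed Jacobian. Saturation therefore means that the tangent directions of the ansatz capture little of the residual. For wavefunctions of arbitrary sign, the absence of saturation does not imply convergence to $E_0$. Indeed, the Rayleigh quotient on the whole sphere has $\norm{g}=2\sigma$ everywhere, and each excited state is stationary. For positive wavefunctions the implication holds.

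\begin{theorem}
\label{thm:sgd}
Let Assumptions \ref{asm:H} and \ref{asm:alg} hold, and let $\mu>0$ and $\epsilon\in(0,1)$. Run Algorithm \ref{alg:sgd} from any $\theta_0$ with $\alpha=1/L$ and $n\geq32B^2/(\gamma\mu)$. Let $\tau(s)$ be the first $k$ at which $\Lcal(\theta_k)\leq E_0+s$ or $\theta_k$ is $\mu$-saturated.
\begin{enumerate}
\item[(1)] For a lattice model with a transverse field, $\Ebb[\tau(\epsilon N)]\leq C(d,R,J,\epsilon)\,LN^{1/3}/\mu$.
\item[(2)] Under Assumption \ref{asm:weak}, $\Ebb[\tau(\epsilon)]\leq CL\big(N^{1/3}+\log(1/\epsilon)\big)/\mu$ with an absolute constant $C$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\delta_k=\delta(\theta_k)\in[0,2JN]$ and $\sigma_k=\sigma(\theta_k)$. Before the stopping time, Lemma \ref{lem:descent} gives
\begin{equation}
\label{eq:step}
\Ebb_k[\delta_{k+1}]\leq\delta_k-\frac{\mu}{4L}\sigma_k^2 .
\end{equation}

(1) If $\delta_k>\epsilon N$, Theorem \ref{thm:main}(2) gives $\sigma_k^2\geq(\epsilon N/(2C_{\epsilon/2}))^{2/3}$. Summing \eqref{eq:step} over $k<\tau(\epsilon N)$ and taking expectations, we obtain
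\begin{equation*}
\frac{\mu}{4L}\Big(\frac{\epsilon N}{2C_{\epsilon/2}}\Big)^{2/3}\Ebb[\tau(\epsilon N)]\leq2JN .
\end{equation*}

(2) Let $m(s)=\min(s,s^{2/3})$. Theorem \ref{thm:weak} gives $\sigma_k^2\geq m(\delta_k)/1600$. The function
\begin{equation*}
\Psi(t)=\int_0^t\frac{ds}{m(\max(s,\epsilon))}
\end{equation*}
is concave and increasing, and $\Psi(t)\leq1+\log(1/\epsilon)+3t^{1/3}$. For $k<\tau(\epsilon)$, concavity and \eqref{eq:step} yield $\Ebb_k[\Psi(\delta_{k+1})]\leq\Psi(\delta_k)-\mu/(6400L)$. Summing as before and using $\delta_0\leq3N$ proves the claim.
\end{proof}

The constants $L$, $B$ and $\gamma$, and the useful range of $\mu$, depend on the ansatz and may depend on $N$. The theorem does not exclude saturated points, which occur when the ansatz is too small. It shows that they are the only obstruction.

\section{Conclusions}
\label{sec:conclusion}

We have determined when a small variance implies a small energy error for sign-free lattice models. With a transverse field, a variance of order $o(N^{2/3})$ certifies the ground-state energy per site for every nonnegative wavefunction, and a variance of order $N^{2/3}$ does not. With conserved quantities, the same condition certifies the lowest energy compatible with their local values. At weak coupling, the total error is $O(\sigma^2+\sigma^3)$ for all system sizes. For positive ansatzes in the transverse-field models, these results settle the nature of the low-variance points in the analysis of MCMC-SGD. They concern the exact variance; an empirical variance can miss rare configurations \cite{jin} and needs its own error estimate.

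Several questions remain open. (1) The optimal growth of $C_\epsilon$ is unknown, as is the validity of a bound like \eqref{eq:weak} throughout a paramagnetic phase. (2) A version for bosons in continuous space would have to handle unbounded operators and the conservation of the density. (3) For fermions, it would be useful to know whether a comparable variance threshold certifies the fixed-node energy.

\end{document}
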